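# Continuous Weight Selection on Unknown Low-Dimensional Manifolds using Deep ReLU Networks: Optimal Size and the Role of Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks approximate $\beta$-Hölder functions on a $d$-dimensional manifold in $\mathbb R^D$ to accuracy $\epsilon$ with about $\epsilon^{-d/\beta}+D$ weights. The lower bound that certifies this rate assumes that the weights depend continuously on the target function, with the manifold held fixed. But the manifold is unknown as well. This paper determines, up to logarithmic factors, the network size needed when the weights must depend continuously on both the function and the manifold. For fully connected networks the answer is $\epsilon^{-d/\beta}+D^2$: a topological obstruction forces the first hidden layer to have at least $D$ neurons, so the data cannot first be projected to a few coordinates. For sparse networks the answer is $\epsilon^{-d/\beta}+D$, despite the same obstruction. Both sizes are attained with logarithmic depth, bounded weights, and a selection rule whose Lipschitz constant is polynomial in $D/\epsilon$.

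## 1 Introduction

A common explanation for the success of deep learning on images and other high-dimensional data is that the data lie near a manifold $\mathcal M\subset\mathbb R^D$ of dimension $d\ll D$. Chen et al. (2019) made this explanation quantitative. They approximate any $\beta$-Hölder function $f$ on $\mathcal M$ to accuracy $\epsilon$ by a ReLU network with $\tilde O(\epsilon^{-d/\beta}+D)$ nonzero weights. Their network locates the input in one of finitely many charts, projects it to a tangent space, and evaluates a Taylor polynomial.

To show that this size is nearly optimal, they invoke a theorem of DeVore et al. (1989): parameters that depend *continuously* on $f$ must number at least a constant times $\epsilon^{-d/\beta}$. Continuity is a weak stability requirement. It holds, for instance, for finitely many gradient steps on a smooth loss from a fixed initialization. Some such requirement is needed, since very deep networks with discontinuously chosen weights beat this bound (Yarotsky and Zhevnerchuk, 2020).

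This comparison fixes the manifold. A learning rule receives the manifold as part of its input, and a stable rule should respond continuously to both $\mathcal M$ and $f$. Choosing chart centers and tangent bases is not a continuous operation. We therefore ask:

*How large must a network be if its weights depend continuously on the pair $(\mathcal M,f)$?*

### 1.1 Summary of main results

We consider manifolds with fixed bounds on reach, volume and smoothness. We measure the distance between two pairs $(\mathcal M,f)$ by the Hausdorff distance between their graphs. Up to logarithmic factors, the number of weights is as follows.

| Networks | Unrestricted selection | Selection continuous in $(\mathcal M,f)$ |
|---|---|---|
| Fully connected | $O(\epsilon^{-d/\beta}+D)$ | $\Theta(\epsilon^{-d/\beta}+D^2)$ |
| Sparse | $O(\epsilon^{-d/\beta}+D)$ | $\Theta(\epsilon^{-d/\beta}+D)$ |

The right column is our contribution. The lower bounds (Theorem 3) hold at every depth. In particular, every continuous rule uses at least $D$ first-layer neurons on some manifold. When $D$ is large, no construction that begins with a bounded number of low-dimensional linear projections can be made continuous.

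The upper bounds (Theorems 1 and 2) take most of the work. One could glue projection-based networks by a partition of unity on the space of manifolds. By the obstruction just described, order $D$ of them must sometimes be active together, which multiplies the size by $D$. We also keep order $D$ coordinate systems active, but they *share* the work. Each is responsible for a small part of the manifold, and this assignment moves continuously with $\mathcal M$.

### 1.2 Related Work

Approximation rates governed by the intrinsic dimension were also proved by Schmidt-Hieber (2019) and Nakada and Imaizumi (2020). Kohler et al. (2023) treat fully connected networks. Jiao et al. (2023) improve the dependence on $D$ using random projections of manifolds (Baraniuk and Wakin, 2009). Nagler and Langer (2026) obtain rates for variable width and depth on sets of low Minkowski dimension. These constructions are made for a given support, and they do not control how the weights vary with it.

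Continuous and Lipschitz parameter selection on a fixed domain is studied by DeVore et al. (1989) and Cohen et al. (2022). Topology has been used to bound the width of a single network (Chu and Weinkove, 2026). Our obstruction concerns families, since each individual problem is solved by a network with a narrow first layer. Closest in spirit is the work of Dym et al. (2024). They show that continuous canonicalization under a group action is often impossible, and restore continuity with weighted frames. We also use many weighted coordinate systems, and our main task is to avoid paying for a whole network in each. We know of no earlier bounds for weights that vary continuously with a data manifold.

Two further ideas are borrowed. Making consistent choices through one shared random order goes back to Broder (1997) and Călinescu et al. (2005). Partitions of unity whose Lipschitz constant is logarithmic in a covering number are familiar from Lipschitz extension theory (Lee and Naor, 2005).

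### 1.3 Roadmap and Notations

Section 2 collects standard facts and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes. Two supporting lemmas are proved in the Appendix.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $t_+=\max\{t,0\}$ and $\operatorname{clip}(t)=\min\{t_+,1\}$. For $t\in[0,1]$, set
$$\overline t=\operatorname{clip}(2t),\qquad \underline t=\operatorname{clip}(2t-1).$$
Thus $\underline t>0$ implies $\overline t=1$. Scalar functions act on symmetric matrices through their eigenvalues. Throughout, $\epsilon\in(0,1/2)$, $D>d$ and $\ell=\log(D/\epsilon)$.

## 2 Preliminaries

Manifolds are smooth, compact and without boundary, and need not be connected. For $x_0\in\mathcal M$, the columns of $V_{x_0}\in\mathbb R^{D\times d}$ form an orthonormal tangent basis, and $\mathsf P_{x_0}(x)=V_{x_0}^\top(x-x_0)$. A *secant* is a difference of two points of $\mathcal M$.

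**Definition 1 (Reach).** The reach of $\mathcal M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point in $\mathcal M$.

If the reach is at least $\tau$, then the following hold.

* **(G1)** For $x,x'\in\mathcal M$, the component of $x'-x$ normal to $\mathcal M$ at $x$ has length at most $\|x'-x\|^2/(2\tau)$ (Federer, 1959, Theorem 4.18).
* **(G2)** Unit-speed geodesics have acceleration at most $1/\tau$ (Niyogi et al., 2008, Proposition 6.1).
* **(G3)** For $\delta\le1$, a $\delta$-separated subset of $\mathcal M$ has at most $C_{d,\tau}\operatorname{vol}(\mathcal M)\delta^{-d}$ points. This follows from Niyogi et al. (2008, Lemma 5.3).

**Definition 2 (Networks).** A ReLU network with $L$ layers computes
$$W_L\operatorname{ReLU}(\cdots\operatorname{ReLU}(W_1x+b_1)\cdots)+b_L.$$
A *fully connected architecture* fixes the layer widths, and its size counts all entries of the $W_i$ and $b_i$. The *sparse class* $\mathcal F(\kappa,L,p,K)$ consists of networks with $L$ layers, width $p$, and at most $K$ nonzero entries, each bounded by $\kappa$. As in Chen et al. (2019), the positions of the nonzero entries are free. In both cases the *parameter vector* lists all entries.

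ReLU networks compute linear maps, maxima and $\operatorname{clip}$ exactly, carrying a signed quantity in two neurons. With bounded weights and constant width, they multiply by a constant $Z\ge2$ in depth $O(\log Z)$. They also multiply two bounded inputs to accuracy $\eta$ in depth $O(\log(1/\eta))$ (Yarotsky, 2017, Proposition 3).

We use three further classical results.

* **Sign patterns** (Warren, 1968; Pollack and Roy, 1993). Any $n\ge\nu$ polynomials of degree at most $8$ in $\nu$ real variables realize at most $(Cn/\nu)^\nu$ sign vectors in $\{-,0,+\}^n$, with $C$ absolute.
* **Uniform convergence** (Vapnik and Chervonenkis, 1971). For a class of sets of VC dimension at most $\nu$, an i.i.d. sample of size $C\nu$ estimates all their probabilities within $1/4$, with probability at least $1/2$.
* **Borsuk–Ulam.** A continuous map $S^{n-1}\to\mathbb R^{n-1}$ takes the same value at some antipodal pair. In particular, an odd one has a zero.

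## 3 Main Results

Fix integers $d,s\ge1$, a number $\alpha\in(0,1]$, and positive constants $\tau,v_0,B,H$. Put $\beta=s+\alpha$.

**Assumption 1.** $\mathcal M\subset\mathbb R^D$ has dimension $d$, reach at least $\tau$ and volume at most $v_0$. Moreover, $\|x\|\le B$ on $\mathcal M$.

**Assumption 2.** We have $|f|\le1$. For each $x_0\in\mathcal M$ there is a polynomial map $(\Phi,\Psi):\mathbb R^d\to\mathbb R^D\times\mathbb R$ of degree at most $s$, with coefficients of norm at most $H$, such that
$$\big\|(x,f(x))-(\Phi,\Psi)(\mathsf P_{x_0}(x))\big\|\le H\|x-x_0\|^\beta\qquad\text{for all }x\in\mathcal M.$$

By Taylor's theorem, Assumption 2 holds when $\mathsf P_{x_0}^{-1}$ and $f\circ\mathsf P_{x_0}^{-1}$ have uniformly bounded $C^{s,\alpha}$ norms on balls of a fixed radius. Compared with Chen et al. (2019), we make the smoothness of the charts uniform over the class, and we bound $x$ in Euclidean norm instead of coordinatewise.

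Let $\mathcal X_D$ be the set of *problems* $\xi=(\mathcal M,f)$ satisfying both assumptions. Let $\operatorname{dist}(\xi,\xi')$ be the Hausdorff distance between their graphs in $\mathbb R^{D+1}$. From now on, constants depend only on $d,s,\alpha,\tau,v_0,B,H$, and never on $D$, $\epsilon$ or $\xi$.

**Definition 3.** An *$\epsilon$-accurate selection* assigns to each $(\mathcal M,f)\in\mathcal X_D$ a parameter vector whose network $\tilde f$ satisfies $\sup_{\mathcal M}|\tilde f-f|\le\epsilon$.

### 3.1 Approximation Theory

**Theorem 1 (Fully connected networks).** There is a fully connected architecture that admits an $\epsilon$-accurate selection with Lipschitz constant at most $(D/\epsilon)^C$ and weights bounded by $C$. It has

1. depth at most $C\ell$ and width at most $C(\epsilon^{-d/(2\beta)}+D)\ell$;
2. size at most $C(\epsilon^{-d/\beta}+D^2)\ell^3$.

**Theorem 2 (Sparse networks).** There is an $\epsilon$-accurate selection in $\mathcal F(\kappa,L,p,K)$ with Lipschitz constant at most $(D/\epsilon)^C$, where
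$$\kappa\le C,\qquad L\le C\ell,\qquad p\le C(\epsilon^{-d/\beta}+D\ell),\qquad K\le C(\epsilon^{-d/\beta}+D\ell)\ell.$$

Both networks consist of three sub-networks:

* a *sketching sub-network*, which computes $O(D)$ linear images of the input, each of constant dimension;
* a *polynomial sub-network*, which evaluates polynomials in these images, each lying below the target on all of $\mathcal M$;
* a *maximum sub-network*, which returns the largest value.

### 3.2 Lower Bounds

Let $\mathbb S$ be the sphere of radius $\tau$ centered at the origin of $\mathbb R^{d+1}\subset\mathbb R^D$.

**Theorem 3.** Suppose $B\ge5\tau$, $v_0\ge3\operatorname{vol}(\mathbb S)$, and $H$ exceeds a constant depending on $d,s,\alpha,\tau$.

1. Let $W_1$ be a continuous matrix-valued map on $\mathcal X_D$. Suppose that for every $\xi=(\mathcal M,f)$, some function of $W_1(\xi)x$ is within $\epsilon$ of $f$ on $\mathcal M$. Then $W_1(\xi)$ has at least $D$ nonzero rows for some $\xi$. If only round spheres with quadratic targets are considered, the same holds with $D-d$ rows.
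2. Let $\Theta:\mathcal X_D\to\mathbb R^W$ be continuous, and let $\mathcal T$ be any map from $\mathbb R^W$ to functions on $\mathbb R^D$. If $\mathcal T(\Theta(\xi))$ is always within $\epsilon$ of $f$ on $\mathcal M$, then $W\ge\max\{D,C^{-1}\epsilon^{-d/\beta}\}$.
3. A continuous $\epsilon$-accurate selection requires size at least $C^{-1}(\epsilon^{-d/\beta}+D^2)$ in a fully connected architecture, and $K\ge C^{-1}(\epsilon^{-d/\beta}+D)$ in a sparse class.

Thus Theorems 1 and 2 are optimal up to logarithmic factors, jointly in $\epsilon$ and $D$.

**Remark 1.** The proof of part 1 applies directly to training. Take a network with a $C^1$ activation and fewer than $D-d$ first-layer neurons. Fix an initialization, and run a fixed number of gradient steps on the population squared loss. Then there is a round sphere, with the uniform distribution and a nonzero quadratic target, on which the result is no better than the zero predictor. This sphere depends on the initialization, so success with high probability on a fixed problem is not excluded.

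## 4 Proof of Approximation Theory

Call a map from $\mathcal X_D$ to a Euclidean space *tame* if the dimension of that space, the supremum norm and the Lipschitz constant are at most $(D/\epsilon)^C$. Tameness survives a bounded number of the following operations:

* taking sums, maxima or minima of polynomially many terms;
* multiplying, or dividing by a tame quantity that is at least $(D/\epsilon)^{-C}$;
* applying a fixed Lipschitz function to a scalar or a symmetric matrix (the latter operation is Lipschitz in the Frobenius norm);
* maximizing over $x\in\mathcal M$ a function that is jointly tame in $\xi$ and $x$, for $\|x\|\le B$.

Every weight below is built by these operations from the following partition of unity.

**Lemma 1.** For $\delta\in(0,1)$ there are finitely many $\xi_i\in\mathcal X_D$ and functions $\rho_i\ge0$ with sum $1$, such that $\rho_i(\xi)>0$ implies $\operatorname{dist}(\xi,\xi_i)<2\delta$, and
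$$\sum_i|\rho_i(\xi)-\rho_i(\xi')|\le CD\delta^{-d-2}\operatorname{dist}(\xi,\xi').$$

The proof is in Appendix A. The construction has six steps, of which the first four are common to Theorems 1 and 2.

**Step 1. A low-rank map without a choice of basis.**

**Lemma 2.** There are a constant $k$ and tame symmetric $D\times D$ matrices $Q,R$, with eigenvalues in $[0,1]$, such that $\operatorname{rank}R\le k$ and $RQ=Q$. Moreover, $\|Qv\|\ge\|v\|/2$ for every secant or tangent vector $v$ of $\mathcal M$.

*Proof.* Put $r=\tau/8$ and apply Lemma 1 with $\delta=\min\{r/48,1/2\}$. Let $\Pi_i$ be the orthogonal projection onto the span of a $\delta$-net of the manifold of $\xi_i$. By (G3) we may take its rank to be at most a constant $k_0$.

Suppose $\rho_i(\xi)>0$. Then $\|(I-\Pi_i)x\|\le3\delta$ on $\mathcal M$, so secants of length at least $r$ satisfy $\|(I-\Pi_i)v\|\le(6\delta/r)\|v\|$. For a unit tangent vector $v$, follow its geodesic for time $r$. By (G2), $\|(I-\Pi_i)v\|\le6\delta/r+r/(2\tau)$. Shorter secants are handled by combining this with (G1). In all cases,
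$$\|(I-\Pi_i)v\|\le(6\delta/r+r/\tau)\|v\|\le\|v\|/4.$$

The average $\Pi=\sum_i\rho_i\Pi_i$ obeys the same inequality and has trace at most $k_0$. Set $Q=(\Pi-I/4)_+$ and $R=\operatorname{clip}(8\Pi-I)$. Then $\|Q-\Pi\|\le1/4$, $RQ=Q$ and $\operatorname{rank}R\le8k_0$. ∎

**Step 2. Redundant coordinates.** We describe the range of $Q$ in $O(D)$ coordinate systems, at least half of which are accurate for any given problem.

Let $m=128k^2$, and let $A\in\mathbb R^{m\times D}$ have independent $N(0,1/m)$ entries. For $U\in\mathbb R^{D\times k}$ with $\|U\|\le1$,
$$\mathbb E\,\|UU^\top(A^\top A-I)UU^\top\|_F^2\le(k^2+k)/m\le1/64.$$
So this Frobenius norm exceeds $1/4$ with probability at most $1/4$. Its square is a polynomial of degree at most $8$ in $U$. By the sign-pattern bound, these events, indexed by $U$, have VC dimension $O(kD)$.

Uniform convergence now gives matrices $A_1,\dots,A_J$, with $J\le CD$, such that for *every* $U$ the norm is at most $1/4$ for at least half of them. By Markov's inequality we may also require $\sum_j\|A_j\|_F^2\le4JD$. Fix these matrices, independently of $\xi$.

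With $\psi(t)=1/\max\{1+t,1/2\}$, define the tame quantities
$$\Delta_j=R(A_j^\top A_j-I)R,\qquad \gamma_j=\operatorname{clip}(2-4\|\Delta_j\|_F),$$
$$F_j=\frac{A_jR}{\max\{1,\|A_jR\|/2\}},\qquad G_j=R\,\psi(\Delta_j)F_j^\top,\qquad T_j=F_jQ.$$
We always have $\|F_j\|,\|T_j\|\le2$ and $\|G_j\|\le4$. Since $R$ has the form $UU^\top$, at least $J/2$ indices have $\gamma_j=1$.

Call $j$ *usable* if $\gamma_j>0$. Then $\|\Delta_j\|<1/2$ and $\|A_jR\|^2\le3/2$. Hence $F_j=A_jR$, $T_j=A_jQ$ and $\psi(\Delta_j)=(I+\Delta_j)^{-1}$. For $z$ in the range of $Q$ we have $Rz=z$, so $F_j^\top F_jz=(I+\Delta_j)z$. Therefore, for usable $j$,
$$G_jF_jz=z,\qquad \tfrac12\|z\|^2\le\|A_jz\|^2\le\tfrac32\|z\|^2, \tag{1}$$
$$\|T_j(x-x')\|\ge\tfrac13\|x-x'\|\qquad(x,x'\in\mathcal M). \tag{2}$$

**Step 3. Sharing the manifold among the coordinate systems.** Let $(D/\epsilon)^{-C}\le h<1$. A *cell* at scale $h$ is a pair $e=(j,c)$, where $j\le J$ and $c\in\frac{h}{2\sqrt m}\mathbb Z^m$ has norm at most $2B+5$. Let $\mathcal E_h$ be the set of cells. Tile $\mathbb R^m$ by a grid of half-open cubes of side $\sqrt h$, and put
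$$N_h=(D+h^{-d/2})\log(D/h).$$
Keeping every cell with $c$ near $T_j\mathcal M$ would cost order $Dh^{-d}$. The next lemma replaces this product by a sum.

**Lemma 3.** There are tame $w_e\in[0,1]$, $e\in\mathcal E_h$, with the following properties for every problem.

1. If $w_{(j,c)}>0$, then $j$ is usable and $\|T_jx-c\|\le3h$ for some $x\in\mathcal M$.
2. For every $x\in\mathcal M$, some cell has $w_{(j,c)}=1$ and $\|T_jx-c\|\le3h$.
3. At most $C(h^{-d}+N_h)$ cells have $w_e>0$.
4. $\displaystyle\sum_{j\le J}\ \max_{\text{cubes }\square}\#\{c\in\square:w_{(j,c)}>0\}\le CN_h$.

*Proof.* Fix a total order $\prec$ on $\mathcal E_h$, to be chosen independently of $\xi$. For $e=(j,c)$, let
$$\mu_e(x)=\min\{\gamma_j,\operatorname{clip}(3-\|T_jx-c\|/h)\},$$
$$w_e=\operatorname{clip}\Big(|\mathcal E_h|\max_{x\in\mathcal M}\big[\mu_e(x)-\max_{e'\prec e}\mu_{e'}(x)\big]\Big),$$
where an empty maximum is $0$. These weights are tame and satisfy part 1. For each $x$, the positive parts of the brackets sum to $\max_e\mu_e(x)=1$. One of them is at least $1/|\mathcal E_h|$, which gives part 2.

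We show that, with positive probability, a uniformly random order satisfies parts 3 and 4 for all problems at once.

*Test points.* Fix a problem. Take a maximal $\sqrt{\min\{1,\tau\}h}$-separated set $x_1,\dots,x_n$ in $\mathcal M$, so that $n\le Ch^{-d/2}$. Let the test points $z_i$ be the points
$$Q(x_l+V_{x_l}t),\qquad l\le n,\quad t\in\tfrac{h}{\sqrt d}\mathbb Z^d,\quad\|t\|\le2\sqrt h,$$
indexed by $i=(l,t)$. There are at most $Ch^{-d}$ of them. By (G1), every $Qx$ with $x\in\mathcal M$ is within $h$ of one.

The points $Qx_l$ are $C^{-1}\sqrt h$-separated in a space of dimension at most $k$, and $QV_{x_l}$ has singular values at least $1/2$. Consequently,
$$\text{a ball of radius }r\in[h,C\sqrt h]\text{ contains at most }C'(r/h)^d\text{ test points.} \tag{3}$$

Define
$$\mathcal C_i=\{(j,c):\gamma_j>0,\ \|A_jz_i-c\|\le5h\},$$
$$\mathcal D_i=\{(j,c):\gamma_j=1,\ \|A_jz_i-c\|\le h/4\}.$$
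Then $\mathcal D_i\subset\mathcal C_i$, $|\mathcal D_i|\ge J/2$ and $|\mathcal C_i|\le C_0J$. If $\|Qx-z_i\|\le h$, then (1) shows that $\mu_e(x)=0$ for $e\notin\mathcal C_i$ and $\mu_e(x)=1$ for $e\in\mathcal D_i$. So if $w_e>0$, there is an $i$ such that $e\in\mathcal C_i$ and no member of $\mathcal D_i$ precedes $e$.

*A tail bound.* Fix $\mathcal S\subset\mathcal E_h$ and put $\sigma_i=|\mathcal S\cap\mathcal C_i|$. Let $X_i$ count the members of $\mathcal S\cap\mathcal C_i$ that no member of $\mathcal D_i$ precedes. At most $\sum_iX_i$ cells of $\mathcal S$ have positive weight.

For $X_i\ge t\ge1$ to hold, the first $t-1$ elements of $(\mathcal S\cap\mathcal C_i)\cup\mathcal D_i$ must lie outside $\mathcal D_i$, and the next must lie in $\mathcal S$. Thus
$$\mathbb P(X_i\ge t)\le\Big(\frac{2C_0}{2C_0+1}\Big)^{t-1}\frac{2\sigma_i}{J}.$$
It follows that $\mathbb E\exp(\lambda X_i)\le\exp(C\sigma_i/J)$ for a constant $\lambda>0$.

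If $\mathcal C_i$ meets $\mathcal C_{i'}$, then $\|z_i-z_{i'}\|\le15h$ by (1). By (3), the indices therefore split into a constant number $\chi$ of classes within which the $\mathcal C_i$ are disjoint. Relative orders on disjoint sets are independent, so the $X_i$ in a class are independent. Hölder's inequality over the classes and Markov's inequality give
$$\mathbb P\Big(\sum_iX_i\ge u\Big)\le\exp\Big(-\frac{\lambda u}{\chi}+\frac CJ\sum_i\sigma_i\Big). \tag{4}$$

For part 3, take $\mathcal S=\mathcal E_h$. Then $\sum_i\sigma_i/J\le Ch^{-d}$.

For part 4, choose one cube $\square_j$ for each $j$, and take $\mathcal S=\{(j,c):c\in\square_j\}$. By (1) and (3), each $j$ contributes at most $Ch^{-d/2}$ to $\sum_i\sigma_i$. So $\sum_i\sigma_i/J\le Ch^{-d/2}$. There are at most $\exp(CN_h)$ such sets $\mathcal S$.

*Uniformity over problems.* The event in (4) depends on the problem only through the family $(\mathcal C_i,\mathcal D_i)_i$. Write $R=UU^\top$ with $U\in\mathbb R^{D\times k}$. Since $RQ=Q$, we can write $Qx_l=Uy_l$ and $QV_{x_l}=UY_l$.

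For a given $n$, the family is determined by comparing each $\|\Delta_j\|_F^2$ with $1/4$ and $1/16$, and each $\|A_jU(y_l+Y_lt)-c\|^2$ with $25h^2$ and $h^2/16$. These are sign conditions on at most $(D/h)^C$ polynomials of degree at most $8$. The variables $(U,y_l,Y_l)$ number $kD+k(d+1)n$. Hence at most $\exp(CN_h)$ families occur over all of $\mathcal X_D$.

Apply a union bound to (4), with $u=C(h^{-d}+N_h)$ for part 3 and $u=CN_h$ for part 4. For large $C$ the total failure probability is below $1$. ∎

**Step 4. Polynomial minorants.** We attach to each cell a polynomial that nearly equals $f+2$ near the cell and stays below it everywhere else on $\mathcal M$.

**Lemma 4.** Let $h=c_0\epsilon^{1/\beta}$ for a sufficiently small constant $c_0$. There are polynomials $g_e$ on $\mathbb R^m$, of constant degree and with tame coefficients, such that whenever $e=(j,c)$ has $w_e>0$,
$$g_e(T_jx)\le f(x)+2\qquad\text{for all }x\in\mathcal M, \tag{5}$$
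$$g_e(T_jx)\ge f(x)+2-\epsilon/2\qquad\text{for }x\in\mathcal M\text{ with }\|T_jx-c\|\le3h. \tag{6}$$

The proof is in Appendix B. Since $f+2>0$, inequality (5) survives multiplication by a number in $[0,1]$ and averaging. So a polynomial that is only partly switched on does no harm to a maximum.

Fix this $h$ and write $N=N_h$. Let $Z$, with $2\le Z\le(D/\epsilon)^C$, bound the coefficients of all the $g_e$ for all problems.

**Step 5. The fully connected network.** The active cells change with the problem, and they must be placed continuously in a fixed set of slots.

**Lemma 5.** Let $a_v\in[0,1]$ be a tame family with at most $n$ nonzero members for each problem. There are tame $E_{t,v}\in[0,1]$, for slots $t=1,\dots,3n$, such that:

1. each row of $E$ has at most one nonzero entry, and each column has at most three;
2. column $v$ vanishes if $a_v=0$, and contains a $1$ if $a_v=1$;
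3. row $t$ vanishes if $t\ge3\sum_va_v$.

*Proof.* Starting at $0$, lay consecutive intervals $(l_v,r_v)$ of lengths $3a_v$ in a fixed order. Put $E_{t,v}=\operatorname{clip}(\min\{t-l_v,r_v-t\})$. An open interval of length at most $3$ contains at most three integers. If its length is $3$, its closed middle third contains an integer. ∎

We have about $h^{-d}$ polynomials but can afford only $O(N)$ neurons per layer. The network will locate the input at the coarse scale $h'=\sqrt h$. It then uses one dense layer to load the nearby polynomials into $O(N)$ evaluation units.

*Coarse location.* Apply Lemma 3 at scale $h'$. At most $CN$ coarse cells have positive weight. Let $E'$ be the matrix that Lemma 5 gives for these weights. Define
$$\zeta_t(x)=\operatorname{clip}\Big(4\sum_{(j,c)}E'_{t,(j,c)}-\frac1{h'}\Big\|\sum_{(j,c)}E'_{t,(j,c)}(T_jx-c)\Big\|_\infty\Big).$$
Each sum has at most one nonzero term. By part 2 of Lemma 3, every $x\in\mathcal M$ has $\zeta_t(x)=1$ for some $t$. By (2), the set $\{x\in\mathcal M:\zeta_t(x)>0\}$ has diameter at most $24\sqrt m\,h'$. The functions
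$$\varphi_t=\operatorname{clip}\Big(\sum_{t'\le t}\underline{\zeta_{t'}}\Big)-\operatorname{clip}\Big(\sum_{t'<t}\underline{\zeta_{t'}}\Big)$$
are nonnegative and sum to $1$ on $\mathcal M$. Moreover, $\varphi_t(x)>0$ implies $\overline{\zeta_t(x)}=1$.

*Assigning fine cells to units.* Fix an integer $\Lambda>48\sqrt m+8$. Color the cubes of side $h'$ by their integer coordinates modulo $\Lambda+1$. Distinct cubes of one color are then at least $\Lambda h'$ apart.

For each $j$ and each cube, apply Lemma 5 to the fine weights $w_{(j,c)}$ with $c$ in that cube. A *label* is a triple $\pi=(j,\text{color},\text{slot})$. If a cell $e$ has this index $j$ and this color, let $E_{\pi,e}$ be its entry for this slot within its own cube. Otherwise let $E_{\pi,e}=0$.

By part 4 of Lemma 3 and part 3 of Lemma 5, at most $CN$ labels have $\max_eE_{\pi,e}>0$. Apply Lemma 5 to these maxima to get $E''$. For units $r\le CN$, set $Y_{r,e}=\sum_\pi E''_{r,\pi}E_{\pi,e}\in[0,1]$. Then:

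* the cells with $Y_{r,e}>0$ for a given $r$ have positive weight, share one index $j$, and have $\Lambda h'$-separated centers;
* if $w_e=1$, then $Y_{r,e}=1$ for some $r$.

*Loading the polynomials.* For $e=(j,c)$, put
$$\nu_{t,e}=\max_{x\in\mathcal M}\min\big\{\overline{\zeta_t(x)},\ \operatorname{clip}(4-\|T_jx-c\|/h)\big\}.$$
Define a polynomial $q_{r,t}$ and the input $u_r$ of unit $r$ by
$$q_{r,t}=\sum_e\nu_{t,e}\,\underline{Y_{r,e}}\,g_e,\qquad u_r(x)=\sum_j\overline{\max_cY_{r,(j,c)}}\;T_jx.$$
Two cells with the same $j$ and with $\nu_{t,e}>0$ have centers within $8h+48\sqrt m\,h'<\Lambda h'$. So the sum defining $q_{r,t}$ has at most one nonzero term. If that term comes from $(j,c)$, then $u_r(x)=T_jx$.

Consider
$$f^*(x)=\max_r\sum_t\varphi_t(x)\,q_{r,t}(u_r(x))-2.$$
By (5), $f^*\le f$ on $\mathcal M$. Conversely, given $x\in\mathcal M$, choose $e$ by part 2 of Lemma 3, and choose $r$ with $Y_{r,e}=1$. Whenever $\varphi_t(x)>0$ we have $\nu_{t,e}=1$, and hence $q_{r,t}=g_e$. By (6), $f^*(x)\ge f(x)-\epsilon/2$.

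*Implementation.* The maps $T_jx$, $\zeta_t$, $\varphi_t$ and $u_r$ are computed exactly in width $O(N)$ and depth $O(\ell)$. One dense layer computes the coefficients of the polynomials $\sum_t\varphi_t(x)q_{r,t}/Z$, which lie in $[-1,1]$. Each unit evaluates its polynomial at $u_r(x)$ to accuracy $\epsilon/(2Z)$, using a fixed network of constant width and depth $O(\ell)$. A binary tree takes the maximum, after which we multiply by $Z$ and subtract $2$.

The total error is at most $\epsilon$. The width is $O(N)$, the depth is $O(\ell)$, and all weights are tame and bounded by a constant. Since $N\le C(D+\epsilon^{-d/(2\beta)})\ell$, this proves Theorem 1. ∎

**Remark 2.** Without continuity, one may choose a single $j$ with $\gamma_j=1$ and give weight $1$ to all its cells within $3h$ of $T_j\mathcal M$, and likewise at scale $h'$. By (3), the same construction then has $2m$ neurons in the first layer and $O(h^{-d/2})$ in the others. This gives the upper left entry of the table in Section 1.1.

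**Step 6. The sparse network.** It is convenient to build a large network first and then discard its idle neurons. A *switched network* has tame weights bounded by a constant, and a tame switch $a_v\in[0,1]$ on each neuron. The inputs and the output have switch $1$. We require that a neuron with switch $1$ receive nonzero weights only from neurons with switch $1$.

**Lemma 6.** Suppose that, for each problem, at most $p$ neurons in each hidden layer have positive switch. Suppose also that all neurons with positive switch together have at most $K$ nonzero incoming weights and biases. Then the same function is computed by a tame network of the same depth and weight bound, with width $3p$ and at most $9K$ nonzero entries.

*Proof.* Let $E_i$ be the matrix of Lemma 5 for the switches in hidden layer $i$. Let $E_i^\dagger$ be its transpose, with row $v$ divided by $\max\{1,\sum_t(E_i)_{t,v}^2\}$. Use identity matrices at the input and output. Replace $W_i$ by $E_iW_iE_{i-1}^\dagger$ and $b_i$ by $E_ib_i$.

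Since $E_i$ is nonnegative with at most one nonzero entry per row, $\operatorname{ReLU}(E_iz)=E_i\operatorname{ReLU}(z)$. Also, $E_i^\dagger E_i$ is diagonal, with entry $1$ wherever the switch is $1$. By induction over the layers, all neurons with switch $1$ keep their values, including the output.

Each weight into a neuron with positive switch yields at most nine new weights, none larger in magnitude. The other weights yield none. ∎

*Computing the sketches.* Storing the matrices $T_j$ would take order $D^2$ weights. We compute all the vectors $T_jx$ with $O(D)$ weights instead.

Consider a layered circuit whose gates hold vectors in the range of $Q$. Its $i$-th leaf holds $x_i$ times the $i$-th column of $Q$. A binary tree adds the leaves to form $Qx$, and a second tree copies $Qx$ to $J$ terminal gates. There are $n_0=O(D)$ gates, each of degree at most $4$, in $O(\log D)$ layers. Let $z_v$ be the value of gate $v$.

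The *monotone coupling* of two probability vectors lays each out as consecutive subintervals of $[0,1]$ and records the lengths of the intersections. It is Lipschitz in both vectors. Its number of nonzero entries is at most the sum of their support sizes.

Couple the uniform distribution on the gates with $(\gamma_j/\sum_i\gamma_i)_j$, and multiply by $n_0$. This gives tame probability vectors $\theta_v$, supported on usable indices, with
$$\sum_v|\operatorname{supp}\theta_v|\le n_0+J. \tag{7}$$
Let $\theta'_v$ be the probability vector proportional to $((\theta_{v,j}-\frac1{2J})_+)_j$. The normalizing sum is at least $1/2$, so $\theta'_v$ is tame.

For each pair $(v,j)$, create a block of $2m$ neurons intended to hold $F_jz_v$, with switch $\operatorname{clip}(2J\theta_{v,j})$. Leaf blocks read a single input coordinate. For an edge $v'\to v$, let $\Gamma$ be the monotone coupling of $\theta_v$ and $\theta'_{v'}$. Connect block $(v',j')$ to block $(v,j)$ by the $m\times m$ matrix
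$$\frac{\Gamma_{j,j'}}{\max\{\theta_{v,j},1/(2J)\}}\,F_jG_{j'}.$$

This matrix has norm at most $8$. It vanishes unless the source block has switch $1$, in which case $j'$ is usable. If the receiving block has switch $1$, the scalar factors sum to $1$ over $j'$. By (1) and induction, every block with switch $1$ holds $F_jz_v$.

Finally, for each $j$ add a block with switch $1$. It reads the blocks $(v,j')$ of the $j$-th terminal gate through the matrices $\theta'_{v,j'}F_jG_{j'}$, and so holds $F_jQx=T_jx$. By (7) and the degree bound, $O(D)$ neurons have positive switch, and they have $O(D)$ nonzero incoming weights in total.

*Polynomials and their maximum.* For each cell $e=(j,c)$, add a sub-network of constant width and depth $O(\ell)$, with switch $\overline{w_e}$. It outputs a nonnegative number within $\epsilon/(2Z)$ of $(g_e(T_jx))_+/Z$.

Combine these outputs in a fixed binary tree of maxima, of depth $O(\ell)$. For a node of the tree, let $w$ be the largest $w_e$ at or below it. Give the node the switch $\overline w$, and multiply the value that it passes to its parent by $\underline w$. This respects the requirement on switches, and the root has $w=1$.

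Each cell's output reaches the root multiplied by a factor in $[0,1]$. The factor is $0$ if $w_e=0$ and $1$ if $w_e=1$. Multiply the value at the root by $Z$ and subtract $2$. By (5), (6) and part 2 of Lemma 3, the result is within $\epsilon$ of $f$ on $\mathcal M$.

By part 3 of Lemma 3, each layer has $O(h^{-d}+N)$ neurons with positive switch, with the same order of incoming weights. Since $h^{-d/2}\ell\le h^{-d}+\ell^2$ and $\ell^2\le C(D+\epsilon^{-d/\beta})$, this is $O(\epsilon^{-d/\beta}+D\ell)$. There are $O(\ell)$ layers, so Lemma 6 proves Theorem 2. ∎

## 5 Proof of the Lower Bounds

All manifolds in this section are unions of at most three spheres of radius $\tau$, at mutual distance at least $2\tau$. They satisfy Assumption 1. The targets have bounded $C^{s,\alpha}$ norms on each sphere, so Assumption 2 holds for large $H$, independently of $D$.

### 5.1 Width of the First Layer

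For a unit vector $u\in\mathbb R^D$, let $\xi_u$ have manifold $\mathbb S\cup(\mathbb S+4\tau u)\cup(\mathbb S-4\tau u)$. Let its target be $1$ on $\mathbb S$ and $-1$ on the other two spheres. Then $\xi_u$ is continuous in $u$, and $\xi_{-u}=\xi_u$. So the map $u\mapsto W_1(\xi_u)u$ is continuous and odd. It has no zero, because $x$ and $x+4\tau u$ must receive different outputs for $x\in\mathbb S$.

Suppose $W_1$ always has at most $D-1$ nonzero rows. Compose this map with a Vandermonde matrix having $D-1$ rows and distinct nodes. That matrix annihilates no nonzero vector with at most $D-1$ nonzero entries. We obtain an odd map $S^{D-1}\to\mathbb R^{D-1}$ without a zero, contradicting Borsuk–Ulam.

For round spheres, let $u\in\mathbb R^{D-d}$ be a unit vector. Its $d+1$ shifts, padded with zeros to length $D$, are linearly independent. Gram–Schmidt turns them into an isometry $O_u:\mathbb R^{d+1}\to\mathbb R^D$ that is continuous and odd in $u$. Let $\xi_u$ have manifold $O_u\mathbb S$ and target $f(O_ut)=2t_1t_2/\tau^2$. Again $\xi_{-u}=\xi_u$.

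If $W_1$ always has fewer than $D-d$ nonzero rows, the same argument gives a $u$ for which $W_1(\xi_u)$ annihilates the first column of $O_u$. Every function of $W_1(\xi_u)x$ is then even in $t_1$, while $f$ is odd in $t_1$. So the uniform error is at least $1$, and the mean squared error is at least that of the zero function. This proves part 1.

Remark 1 follows too, because the gradient iterates are continuous and even in $u$.

### 5.2 Number of Parameters

Put the labels $\pm1$ on the spheres $\mathbb S\pm4\tau u$. Replacing $u$ by $-u$ keeps the manifold and negates the target. If $W<D$, Borsuk–Ulam gives a $u$ for which these two problems have the same parameters, which is impossible.

The bound $W\ge C^{-1}\epsilon^{-d/\beta}$ is the argument of DeVore et al. (1989). On $\mathbb S$, take $n\ge C^{-1}\epsilon^{-d/\beta}$ disjoint rescaled smooth bumps $\psi_i$ of height $2\epsilon$ and radius $(2\epsilon)^{1/\beta}$. Consider $\sum_ia_i\psi_i$ with $\|a\|_\infty=1$. If $W<n$, some $a$ and $-a$ receive the same parameters, although their targets differ by $4\epsilon$ at some point. This proves part 2.

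For part 3, a fully connected first layer with at least $D$ neurons has at least $D^2$ weights, and part 2 supplies the other term. For a sparse class, multiply the parameter vector by a Vandermonde matrix with $2K$ rows. This map is continuous and injective on vectors with at most $K$ nonzero entries, so part 2 applies with $W=2K$. ∎

## 6 Conclusion

When the weights must vary continuously with the data manifold as well as with the target, a network can no longer begin by reducing the dimension. In a fully connected network this raises the ambient cost from $D$ to $D^2$. In a sparse network it changes the size only by logarithmic factors. In both cases the ambient cost is added to the intrinsic cost $\epsilon^{-d/\beta}$ and does not multiply it.

Our constants grow rapidly with $v_0/\tau^d$, and we have not determined their best dependence on the geometry. In Theorem 2 the sparsity pattern moves with the problem. Whether one fixed sparse pattern can achieve the same size remains open.

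## Appendix A. Proof of Lemma 1

Assumption 2 makes $f$ Lipschitz with constant $C$. By (G3), each graph has a $\delta/4$-net of at most $C\delta^{-d}$ points. Round these points to a fixed $\delta/4$-net of the ball of radius $B+1$ in $\mathbb R^{D+1}$, of size at most $(C/\delta)^{D+1}$. Keep one problem for each rounded set that occurs. This gives a $\delta$-net $\xi_1,\dots,\xi_n$ of $\mathcal X_D$ with
$$\lambda:=\log(n+1)\le CD\delta^{-d-1}.$$

Define
$$v_i(\xi)=\exp\big(\lambda\,(2-\operatorname{dist}(\xi,\xi_i)/\delta)_+\big),\qquad \rho_i=\frac{v_i-1}{\sum_l(v_l-1)}.$$
The support condition is immediate. The denominator is at least $\exp(\lambda)-1=n$, so $\sum_iv_i\le2\sum_i(v_i-1)$.

Let $t=\lambda\operatorname{dist}(\xi,\xi')/\delta$. If $t\le1$, then $|v_i(\xi)-v_i(\xi')|\le2t\,v_i(\xi)$, and so $\sum_i|\rho_i(\xi)-\rho_i(\xi')|\le8t$. For $t>1$ this bound is trivial. ∎

## Appendix B. Proof of Lemma 4

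*A Taylor polynomial for one problem.* Suppose $e=(j,c)$ has $w_e>0$. Choose $x_0\in\mathcal M$ with $\|T_jx_0-c\|\le3h$, and take $(\Phi,\Psi)$ from Assumption 2. Then $\Phi(0)=x_0$. Since $\beta>1$, differentiating along curves through $x_0$ shows that the derivative of $\Phi$ at $0$ is $V_{x_0}$.

By (2), $T_jV_{x_0}$ has a left inverse $S$ of norm at most $3$. For $x\in\mathcal M$ and $t=\mathsf P_{x_0}(x)$, we get
$$ST_j(x-x_0)=t+q(t)+O(\|x-x_0\|^\beta),$$
where $q$ is a polynomial map with bounded coefficients and terms of degrees $2,\dots,s$.

Solving degree by degree gives a polynomial map $\iota$ of degree at most $s$, with bounded coefficients, such that $\iota(t+q(t))=t+O(\|t\|^{s+1})$ on bounded sets. All arguments here are bounded, and $\beta\le s+1$. So the polynomial $g(y)=\Psi(\iota(S(y-T_jx_0)))$ has degree at most $s^2$, has bounded coefficients, and satisfies
$$|f(x)-g(T_jx)|\le C\|x-x_0\|^\beta\qquad(x\in\mathcal M).$$

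By (2), $\|x-x_0\|\le3(\|T_jx-c\|+3h)$. Since $2s\ge\beta$, we conclude that
$$|f(x)-g(T_jx)|\le C_1\,\omega_c(T_jx),\qquad \omega_c(y)=h^\beta\big(1+\|y-c\|^2/h^2\big)^s, \tag{8}$$
where $C_1$ does not depend on $h$.

*A tame choice.* Apply Lemma 1 with $\delta=(D/\epsilon)^{-C'}$, where $C'$ is chosen below. For each $i$, look for a problem $\xi_i'$ within $2\delta$ of $\xi_i$ that has $w_e(\xi_i')>0$. If there is one, let $g^{(i)}$ satisfy (8) for it. Otherwise let $g^{(i)}=0$.

Suppose $w_e(\xi)>0$ and $\rho_i(\xi)>0$. Then $\xi_i'=(\mathcal M',f')$ exists and is within $4\delta$ of $\xi$. Each $x\in\mathcal M$ therefore has a partner $x'\in\mathcal M'$ with
$$|f(x)-f'(x')|\le4\delta,\qquad \|T_j(\xi)x-T_j(\xi_i')x'\|\le(D/\epsilon)^C\delta.$$

On the ball of radius $2B$, both $g^{(i)}$ and $\omega_c$ are $(D/\epsilon)^C$-Lipschitz, and $\omega_c\ge h^\beta$. For large $C'$, it follows that $g^{(i)}$ satisfies (8) for $\xi$, with $C_1+1$ in place of $C_1$. So does the average $\sum_i\rho_i(\xi)g^{(i)}$. Its coefficients are tame by Lemma 1.

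Finally, set
$$g_e=2+\sum_i\rho_i(\xi)g^{(i)}-(C_1+1)\,\omega_c.$$
Then (5) holds. If $\|T_jx-c\|\le3h$, then $g_e(T_jx)\ge f(x)+2-2(C_1+1)10^sh^\beta$, which gives (6) for small $c_0$. ∎
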